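# SHARP NORM CONDITIONS FOR ASYNCHRONOUS LOGIT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Enough entropy regularization makes logit responses converge when all agents update together and see current strategies. Agents in a large system rarely do either. This paper determines how much regularization is needed when the order of moves, the step sizes and the delays are arbitrary, provided information arrives in order. The answer does not depend on the length of the delays. It depends on the number $m$ of agents and the number $r$ of separately maintained records of play that they consult. For polymatrix games with boundedly many actions, the critical product of inverse temperature and projected payoff norm is
$$\frac{\pi+o(1)}{\sqrt r\,\ln(m/r)}\qquad\text{as } m/r\to\infty .$$
With one record, the same threshold holds for nonlinear payoffs and any number of actions. This follows from a general theorem: a Euclidean contraction on $m$ blocks tolerates every such schedule if its Lipschitz constant is below $(1-o(1))\pi/(2\ln m)$, and the constant $\pi/2$ is optimal. The classical maximum-norm argument requires $1/\sqrt m$. The results also cover independent natural policy gradient with uncoordinated learning rates.

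## 1 INTRODUCTION

Independent learners do not share a clock. One agent may revise its policy many times while another waits, and each may act on reports that are long out of date. A convergence guarantee for independent learning is most useful when it does not depend on these details.

Anonymous (2026) proved that simultaneous logit responses converge whenever $\beta\|W_{\tan}\|_2<2$. Here $\beta$ is the inverse temperature and $W_{\tan}$ is the payoff matrix with action-independent shifts removed. That condition exploits cancellation between interactions of opposite sign, and it can improve on Dobrushin-type conditions by a factor $\sqrt m$ for $m$ players. The same paper leaves delayed and asynchronous updates open.

Timing can destroy this cancellation. If a strategy oscillates, seeing it half a period late reverses the sign of its influence. For this reason the classical theory of totally asynchronous iteration uses absolute values (Chazan & Miranker, 1969), which gives up the whole factor $\sqrt m$. We ask: *How much regularization makes the agents converge no matter who moves when, and no matter how late their information is?*

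We model information by $r$ boards, each holding a delayed copy of every strategy. Each player reads one board. A common server corresponds to $r=1$, and private message channels correspond to $r=m$. The main idea is to measure a whole trajectory by the sizes of its oscillations. Waiting, skipping updates and averaging cannot increase this energy. Only the interaction between players can, and we find the asymptotically exact factor by which it does.

For polymatrix games with boundedly many actions, we prove that the constant 2 must be replaced by $(\pi+o(1))/(\sqrt r\ln(m/r))$. Below this value, every schedule converges linearly in the number of completed rounds. Above it, a two-action game oscillates forever. For $r=1$ the example is a zero-sum game in which players simply take turns. Thus, to leading order, unbounded delays, changing step sizes and nonlinear payoffs together cost no more than taking turns. The rest of the classical factor $\sqrt m$ comes from disagreement between boards.

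## 2 RELATED WORK

**Regularized learning in games.** The simultaneous condition of Anonymous (2026) combines a tangent-space projection with the softmax Lipschitz constant $1/2$ (Nair, 2026). Sun et al. (2024) analyze simultaneous independent natural policy gradient (NPG). In zero-sum polymatrix games, Leonardos et al. (2021) prove convergence of smooth Q-learning at all positive exploration rates. Ao et al. (2023) treat delayed feedback in such games, with learning rates chosen according to the delays.

**Asynchronous iteration.** Chazan & Miranker (1969) showed that a linear iteration with matrix $A$ tolerates all asynchronous schedules exactly when $|A|$ has spectral radius below one. The nonlinear theory assumes contraction in a weighted maximum norm (Bertsekas & Tsitsiklis, 1989; Feyzmahdavian & Johansson, 2023). A Euclidean Lipschitz constant $q$ implies this when $q<1/\sqrt m$. The Euclidean results of Hannah & Yin (2018) and Wu et al. (2023) allow unbounded delays but select the updating block at random. Our schedules may be adversarial.

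**Triangular truncation.** Taking the triangular part of an $m\times m$ matrix can multiply its norm by order $\ln m$ (Kwapień & Pełczyński, 1970), with asymptotic constant $1/\pi$ (Mathias, 1993). Oswald (1994) used this phenomenon to analyze cyclic relaxation for linear systems. Our example combines the Hilbert matrix from that literature with Hadamard signs, as in Anonymous (2026), and with the sign-reversing delays of Chazan and Miranker. Truncation bounds describe one sweep. They do not directly cover schedules in which some players move arbitrarily often before others respond.

**Variation norms.** Our energy integrates the truncated variation (Łochowski, 2013). For scalar sequences it is a form of the real interpolation norm between bounded variation and the maximum norm. The idea that such norms are close to Hilbertian is due to Pisier & Xu (1987). We prove a nonlinear inequality for this energy with its exact leading constant.

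## 3 THEORY

Theorem 1 states the threshold. Theorem 2 gives convergence for general contractions, and Theorem 4 gives the matching example. All spaces are finite-dimensional, and unmarked norms are Euclidean or spectral.

### 3.1 A SHARP CONDITION FOR ASYNCHRONOUS CONVERGENCE

Player $i\in[m]$ has $k_i$ actions and a mixed strategy $x_i$. Let $\Pi$ be the orthogonal projection onto the tangent space $\mathcal T$ of the product of simplices. For a $C^1$ payoff map $G$, the logit response is $F_i(x)=\sigma(\beta G_i(x))$, where $\sigma$ is softmax. Softmax is $1/2$-Lipschitz and ignores common shifts. Hence $F$ is Lipschitz with constant
$$q=\beta L_T/2,\qquad L_T=\sup_x\|\Pi\, DG(x)\,\Pi\| \tag{1}$$
(Anonymous, 2026). In a polymatrix game, $G(x)=Wx+b$ with zero diagonal blocks, and $L_T=\|W_{\tan}\|$ for $W_{\tan}=\Pi W\Pi|_{\mathcal T}$.

**Schedules.** An *$r$-board schedule* consists of:

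- a board $g_i\in[r]$ for each player;
- posting times $p_{gj}(t)$ and reading times $o_i(t)$ in $\{0,\dots,t\}$, each nondecreasing in $t$ and tending to infinity;
- steps $\eta_i(t)\in[0,1]$ with $\sum_t\eta_i(t)=\infty$ for every $i$.

At time $t$, board $g$ displays $\hat x^g(t)=\big(x_j(p_{gj}(t))\big)_{j\le m}$. The players update by
$$x_i(t+1)=(1-\eta_i(t))\,x_i(t)+\eta_i(t)\,F_i\big(\hat x^{g_i}(o_i(t))\big). \tag{2}$$
A zero step means that the player waits. There is no bound on delays or on relative speeds. One board already includes simultaneous play and every order of turns. Taking $r=m$ gives the totally asynchronous model with in-order delivery.

Fix $k\ge2$, and consider polymatrix games with $m\ge2$ players and at most $k$ actions each. Let $c_k(m,r)$ be the supremum of all $c$ such that $\beta\|W_{\tan}\|<c$ forces (2) to converge, for every such game, every $r$-board schedule and every initial state.

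**Theorem 1.** *As $m/r\to\infty$, uniformly in $r$,*
$$c_k(m,r)=\frac{\pi}{\sqrt r\,\ln(m/r)}\left(1+O_k\!\left(\frac{\ln\ln(m/r)}{\ln(m/r)}\right)\right).$$
*Over the whole range $1\le r\le m$, $c_k(m,r)=\Theta_k\big(1/(\sqrt r\ln(2m/r))\big)$.*

**General contractions.** For a sufficiently large absolute constant $C_0$, put
$$\Lambda(u)=\frac2\pi\ln(u+16)+C_0\ln\ln(u+16),\qquad u\ge0. \tag{3}$$
We say that a $q$-Lipschitz map $F$ has *pairwise form of dimension $n$* if
$$F_i(x)=\phi_i\Big(\sum_jA_{ij}\psi_j(x_j)\Big),$$
where all $\phi_i,\psi_j$ are 1-Lipschitz and the block matrix $A$ has $n$ rows and norm at most $q$. Polymatrix logit responses have this form with $n=\sum_i(k_i-1)$. Indeed, take $A=\beta W_{\tan}/2$, $\psi_j=\Pi_j$ and $\phi_i(v)=\sigma(2v+\text{const})$.

To state a rate, call $[t,t']$ a *$\theta$-round* if every player $i$ has a time $t_i\in[t,t']$ such that
$$p_{g_ij}(o_i(t_i))\ge t\ \text{ for all }j,\qquad \prod_{t_i\le s<t'}(1-\eta_i(s))\le\theta .$$
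Thus every player replaces all but a fraction $\theta$ of its strategy using information from within the round. If $\theta>0$, every time $t$ begins some $\theta$-round.

**Theorem 2.** *Let $F$ be a $q$-Lipschitz self-map of a product of $m$ nonempty closed convex sets. Put $\kappa=q\sqrt r\,\Lambda(m)$. If $F$ has pairwise form of dimension $n$, one may instead put $\kappa=q\sqrt r\,\Lambda(n/r)$.*

*If $\kappa<1$, then (2) converges to the unique fixed point $x^\star$ for every $r$-board schedule and every initial state. At every time $t$ after $j\ge0$ consecutive $\theta$-rounds starting from time zero,*
$$\|x(t)-x^\star\|\le\frac{(\kappa+\theta)^j}{1-\kappa}\,\|x(0)-x^\star\|. \tag{4}$$

Table 1: Bounds on $\beta L_T$ that guarantee convergence under every schedule. The reference bound comes from maximum-norm contraction.

| Boards | Payoffs | Reference bound | New bound | Leading constant optimal |
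|---|---|---|---|---|
| $1$ | General | $2/\sqrt m$ | $(\pi-o(1))/\ln m$ | Yes |
| $r$ | General | $2/\sqrt m$ | $(\pi-o(1))/(\sqrt r\ln m)$ | If $r=m^{o(1)}$ |
| $r$ | Polymatrix, fixed $k$ | $2/\sqrt m$ | $(\pi-o(1))/(\sqrt r\ln(m/r))$ | If $r=o(m)$ |

### 3.2 THE ENERGY OF A TRAJECTORY

Given a finite sequence of vectors $f$, first append a zero at each end. Define
$$V_\lambda(f)=\sup_{t_0<t_1<\cdots}\sum_s\big(\|f(t_s)-f(t_{s-1})\|-\lambda\big)_+,\qquad N(f)^2=2\int_0^\infty V_\lambda(f)\,d\lambda. \tag{5}$$
For a sequence of block vectors, put $\mathcal N(x)^2=\sum_iN(x_i)^2$. We use four elementary properties.

- **(E1)** Resampling the padded sequence along a nondecreasing list of indices does not increase $N$.
- **(E2)** A 1-Lipschitz map fixing zero does not increase $N$.
- **(E3)** $N(f)\ge\sqrt2\max_t\|f(t)\|$, with equality if $f$ is constant on an interval and zero elsewhere.
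- **(E4)** $N$ and $\mathcal N$ are norms.

The first three follow directly from (5). For the fourth, $N^2$ is convex and satisfies $N(cf)^2=c^2N(f)^2$. Hence $N$ is the gauge of a symmetric convex set.

The following inequality is the main step. Appendix A proves it.

**Proposition 3.** *The following bounds hold for sequences $x$ of any length.*

*(a) Let $F$ be 1-Lipschitz on a convex set containing $0$ and the terms of $x$, with $F(0)=0$. If $F$ has at most $m$ input blocks and at most $m$ output blocks, then $\mathcal N(F(x))\le\Lambda(m)\,\mathcal N(x)$.*

*(b) If a block matrix $A$ has $n$ rows, any number of columns, and $\|A\|\le1$, then $\mathcal N(Ax)\le\Lambda(n)\,\mathcal N(x)$.*

*Proof of Theorem 2.* Since $\Lambda>1$, we have $q<1$, so $x^\star$ exists and is unique. Translate it to zero. In the pairwise case, also recenter so that $\phi_i(0)=0$ and $\psi_j(0)=0$. Fix a horizon $\bar t$ and put
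$$e(t)=\mathcal N\big(x(t),\dots,x(\bar t)\big)<\infty .$$
Let $[t,t']$ be a $\theta$-round with $t'\le\bar t$.

For each board with a reader, list its displays from the first time that all its posting times are at least $t$, up to time $\bar t$. By (E1), applied to each block, this list has $\mathcal N\le e(t)$. Let $y_i$ be the image under $F_i$ of the list for board $g_i$. Proposition 3(a) gives
$$\sum_{i:\,g_i=g}N(y_i)^2\le q^2\Lambda(m)^2e(t)^2 .$$
In the pairwise case, (E2) and Proposition 3(b) give the same bound with $\Lambda(n_g)$, where $n_g$ counts the rows of $A$ belonging to readers of $g$. The function $\Lambda^2$ is concave (Appendix A.1), so $\sum_g\Lambda(n_g)^2\le r\Lambda(n/r)^2$. In both cases,
$$\sum_iN(y_i)^2\le\kappa^2e(t)^2. \tag{6}$$

Next we write partial steps as averages of full steps. Start a random sequence at $\xi_i(t_i)=x_i(t_i)$. At step $s$, independently with probability $\eta_i(s)$, replace its value by $F_i(\hat x^{g_i}(o_i(s)))$. Otherwise keep the value. The displays here are those of the actual deterministic trajectory, so $\mathbb E\,\xi_i(s)=x_i(s)$.

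Split $\xi_i$ into two sequences. The first equals $x_i(t_i)$ until the first replacement and is zero afterwards. On $[t',\bar t]$ it is nonzero with probability at most $\theta$. The second is a resampling of the padded sequence $y_i$, because $o_i$ is nondecreasing. By (E1), (E3) and (E4),
$$N\big(x_i(t'),\dots,x_i(\bar t)\big)\le N(y_i)+\theta\sqrt2\,\|x_i(t_i)\|. \tag{7}$$

Equations (6) and (7), together with (E3), give $e(t')\le(\kappa+\theta)e(t)$. Applied to the 1-round $[0,0]$, they give $e(0)\le\kappa e(0)+\sqrt2\|x(0)\|$. Finally, $\sqrt2\|x(\bar t)\|\le e(t')$. These three bounds prove (4). Choosing $\theta=(1-\kappa)/2$ proves convergence. □

### 3.3 A TWO-ACTION EXAMPLE

Let $J$ be an $m\times m$ matrix with zero diagonal. Give every player two actions, set $b=0$, and take
$$W^{ij}=\frac{J_{ij}}{\beta}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
If $u_i$ is the difference between player $i$'s two probabilities, the logit response is $u\mapsto\tanh(Ju)$. Also $\beta\|W_{\tan}\|=2\|J\|$. The game is pairwise zero-sum when $J$ is antisymmetric. Write $\mathsf H_l=1+\frac12+\dots+\frac1l$.

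**Theorem 4.** *Let $D\ge r$ be a power of two with $l=\lfloor m/D\rfloor\ge2$. If*
$$q\cdot\frac2\pi\sqrt{\frac{D}{\lceil D/r\rceil}}\;(\mathsf H_l-1)>1, \tag{8}$$
*then some two-action polymatrix game with $\beta\|W_{\tan}\|\le2q$ has a nonconvergent trajectory under an $r$-board schedule. For $r=D=1$, the game is zero-sum and the players take turns without delays.*

*Proof.* Index $Dl$ players by $(c,i)\in[D]\times[l]$. Any remaining players are isolated and always update. Let $U$ be the Sylvester Hadamard matrix of order $D$, whose first column consists of ones. Assign each class $c$ a board $g_c$, with at most $\lceil D/r\rceil$ classes per board. Define
$$J_{(c,i),(c',j)}=\gamma\,\frac{U_{g_c,c'}}{i-j}\quad(i\ne j),\qquad \gamma=\frac{q}{\pi\sqrt{D\lceil D/r\rceil}},$$
with zero entries when $i=j$. The matrix $(U_{g_c,c'})$ has norm at most $\sqrt{D\lceil D/r\rceil}$. By Hilbert's inequality, the matrix $(1/(i-j))_{i\neq j}$ has norm at most $\pi$. Hence $\|J\|\le q$.

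Time is divided into sweeps of $l$ steps. At the $i$th step of a sweep, all players $(c,i)$ read their boards and take a full step. Board $g$ shows class $c'$ without delay if $U_{g,c'}=1$. Otherwise it shows that class as of time $\max(t-l,0)$. Initially $u=1/2$ in class 1 and $u=0$ elsewhere.

Let $u^{(s)}$ be the state after sweep $s$, put $u^{(-1)}=u^{(0)}$, and let $a^{(s)}=(-1)^su^{(s)}$. During sweep $s$, player $(c,i)$ sees the value $u^{(s-d)}_{c',j}$, where
$$d=\mathbf 1\{j>i\}+\mathbf 1\{U_{g_c,c'}=-1\}.$$
The corresponding entry of $J$ has sign $(-1)^d$. Therefore
$$a^{(s)}_{c,i}=\tanh\Big(\gamma\sum_{c'}\sum_{j\ne i}\frac{a^{(s-d)}_{c',j}}{|i-j|}\Big). \tag{9}$$
The index $s-d=-1$ occurs only for $c'\ne1$, where the value is zero. So all terms are nonnegative. The terms with $c'=1$ then show, by induction in the order of updates, that $a^{(s)}_{c,i}>0$ for all $s\ge1$.

Let $\rho$ and $w>0$ be the Perron eigenvalue and eigenvector of $(1/|i-j|)_{i\ne j}$. Testing on the all-ones vector gives $\rho\ge2(\mathsf H_l-1)$, so (8) implies $\gamma D\rho>1$. Choose $\varepsilon>0$ so small that, for all $c$ and $i$,
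$$\tanh(\gamma D\rho\,\varepsilon w_i)\ge\varepsilon w_i,\qquad a^{(1)}_{c,i}\ge\varepsilon w_i,\qquad a^{(2)}_{c,i}\ge\varepsilon w_i .$$
By (9) and induction, $a^{(s)}_{c,i}\ge\varepsilon w_i$ for all $s\ge1$. Thus $u^{(s)}$ alternates in sign and stays away from zero. □

In particular, taking turns can fail at any norm bound above $\pi/(\mathsf H_m-1)$. This is below 2 already for seven players.

*Proof of Theorem 1.* Theorem 2 gives
$$c_k(m,r)\ge\frac{2}{\sqrt r\,\Lambda((k-1)m/r)},$$
which proves both lower bounds.

For the upper bound with $m/r$ large, take the power of two $D$ in $[r\ln(m/r),\,2r\ln(m/r))$. Then
$$\frac{D}{\lceil D/r\rceil}\ge\frac{r}{1+1/\ln(m/r)},\qquad \mathsf H_l-1\ge\ln(m/r)-O(\ln\ln(m/r)).$$
Theorem 4 gives the asymptotic formula. It also gives the stated order whenever $m/r\ge u_0$, for an absolute constant $u_0$.

If $m/r<u_0$ and $m\ge2u_0$, use only $\lfloor m/u_0\rfloor$ boards to obtain $c_k(m,r)=O(1/\sqrt m)$. For the finitely many remaining $m$, use one board and $D=1$. □

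The same example proves the optimality claims for general payoffs in Table 1. It also proves that $\pi/2$ is the optimal constant for general contractions with one board.

### 3.4 CONVERGENCE OF LEARNING DYNAMICS

Let $\tau=1/\beta$. Asynchronous independent NPG is the update
$$x_i(t+1)\ \propto\ x_i(t)^{\,1-\tau\alpha_i(t)}\exp\!\big\{\alpha_i(t)\,G_i\big(\hat x^{g_i}(o_i(t))\big)\big\}, \tag{10}$$
where $0\le\tau\alpha_i(t)\le1$ and $\sum_t\alpha_i(t)=\infty$. The learning rates need no coordination.

**Corollary 5.** *If $\tau>\frac12L_T\sqrt r\,\Lambda(m)$, then (10) converges to the unique logit equilibrium from every full-support initial state. In a polymatrix game it suffices that $\tau>\frac12\|W_{\tan}\|\sqrt r\,\Lambda(n/r)$, where $n=\sum_i(k_i-1)$. These conditions are asymptotically optimal in the regimes of Table 1.*

*Proof.* Following Anonymous (2026), use centered log policies $s=\Pi\log x$. Then (10) is (2) on $\mathcal T$, with steps $\tau\alpha_i(t)$ and map $s\mapsto\beta\Pi G(\sigma(s))$. This map is $q$-Lipschitz with $q$ as in (1), and its fixed points correspond to logit equilibria. In a polymatrix game it has pairwise form, with $A=\beta W_{\tan}/2$, $\psi_j=2\Pi_j\sigma$ and translations $\phi_i$. Theorem 2 applies.

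Full NPG steps are logit responses, and the initial state in Theorem 4 has full support. This proves optimality. □

**Why information must arrive in order.** Suppose reading times may decrease and a finite initial history is allowed. Then one board can already force the order $1/\sqrt m$.

Let $U$ be a Hadamard matrix of order $m$. Obtain $J$ by deleting the diagonal of $qU/(\sqrt m+1)$, so that $\|J\|\le q$. If $q(\sqrt m-1)>1$, the equation $a=\tanh(q(\sqrt m-1)a)$ has a positive root. Suppose the last $2m$ profiles are the rows of $\pm aU$. Player $i$ can produce either $a$ or $-a$ by reading the appropriately signed $i$th row. The next $2m$ steps can therefore reproduce the same list, and this can continue forever.

## 4 CONCLUSION

When information arrives in order, a fixed amount of regularization makes logit learning converge under every schedule. For polymatrix games with boundedly many actions, the worst-case temperature is $(1+o(1))\|W_{\tan}\|\sqrt r\ln(m/r)/\pi$ as $m/r\to\infty$. A shared record of play therefore preserves the benefit of signed cancellation up to one logarithm, and it does so for every Euclidean contraction.

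**Limitations and future work.** The threshold is a worst case over games, and particular games may need much less regularization. We have not optimized $C_0$, so the maximum-norm bound can be better for small $m$. For general payoffs with polynomially many boards, our upper and lower bounds differ by a factor of about $\ln m/\ln(m/r)$. We assume exact evaluation of payoffs at the displayed strategies.

## A PROOFS OF THE MAIN RESULTS

We give three preliminary facts and then prove the two parts of Proposition 3. The letter $C$ denotes absolute constants. For a function on $\mathbb R$, write $\Delta_hf(t)=f(t+h)-f(t)$, and let $\|f\|_p$ be the $L^p$ norm of $t\mapsto\|f(t)\|$.

### A.1 PRELIMINARY BOUNDS

**Concavity.** Put $w=\ln(u+16)>e$. Then $\Lambda(u)^2$ is a positive combination of $w^2$, $w\ln w$ and $(\ln w)^2$. Each of these functions $\varphi(w)$ satisfies $\varphi''\le\varphi'$ for $w>e$. Its second derivative in $u$ is $(\varphi''-\varphi')/(u+16)^2\le0$.

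**Interpolation.** Extend a padded sequence linearly between integer times, and let the supremum in (5) range over real times. This does not change $V_\lambda$. To see this, allow equal sampling times and fix the closed segment containing each one. The sum in (5) is then a convex function of the times on a product of simplices. The vertices of this product have integer coordinates.

**A rough comparison.** For a sequence $x$ with $m$ blocks,
$$N(x)^2\le\ln(1+2\sqrt m)\,\mathcal N(x)^2. \tag{11}$$
Put $\zeta=1/(2\sqrt m)$. Given $d\in\mathbb R^m_{\ge0}$, let
$$b_j=\min\{(d_j-\zeta\lambda)_+,\lambda\},\qquad c_j=(d_j-(1+\zeta)\lambda)_+ .$$
Then $d_j\le\zeta\lambda+b_j+c_j$ and $\|b\|\le\lambda/2+\|b\|^2/(2\lambda)$. Hence
$$(\|d\|-\lambda)_+\le\sum_j\Big(\frac{b_j^2}{2\lambda}+c_j\Big)=\frac1\lambda\int_{\zeta\lambda}^{(1+\zeta)\lambda}\sum_j(d_j-u)_+\,du .$$
Apply this to the block norms of each increment of $x$. It gives
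$$V_\lambda(x)\le\frac1\lambda\int_{\zeta\lambda}^{(1+\zeta)\lambda}\sum_jV_u(x_j)\,du .$$
Integrating in $\lambda$ proves (11).

### A.2 THE ENERGY INEQUALITY FOR LIPSCHITZ MAPS

We prove Proposition 3(a). For each band of oscillation sizes, we choose a clock in which the input is Hölder continuous on the relevant scales. An oscillation of size $\lambda$ then matters only on time scales from about $\lambda^2$ to about $m\lambda^2$. This range produces $\ln m$, and a Fourier identity produces $2/\pi$.

By adding trivial blocks, assume there are exactly $m$ input and output blocks and that $m$ exceeds a large absolute constant. Interpolate $x$ linearly and put $y(t)=F(x(t))$. The quantities $V_\lambda(y_i)$ will always refer to integer times only. Set
$$X=\mathcal N(x)^2,\qquad Y=\mathcal N(y)^2,\qquad v(u)=\sum_jV_u(x_j),$$
so that $\int_0^\infty v=X/2$. Our parameters are
$$\delta=(\ln m)^{-3},\qquad L=(\ln m)^2,\qquad s_\lambda=\delta^4\lambda^2,\qquad S_\lambda=m\lambda^2/\delta^2,$$
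and we write
$$\ell=\ln(S_\lambda/s_\lambda)=\ln m+18\ln\ln m\le L .$$

**Step 1: a linear expression for the output energy.** The number $V_\lambda(y_i)$ is the maximum of
$$\sum_{[s,t]}\big(\|y_i(t)-y_i(s)\|-\lambda\big)$$
over finitely many families of nonoverlapping intervals with integer endpoints. Choose a maximizing family, piecewise constant in $\lambda>0$, and let $\nu_i(\lambda)$ be its size. Then $\partial_\lambda V_\lambda(y_i)=-\nu_i(\lambda)$ almost everywhere.

Let $z_i^\lambda$ equal the unit vector in the direction of $y_i(t)-y_i(s)$ on each chosen interval $[s,t)$, and zero elsewhere. Put $z^\lambda=(z_i^\lambda)_i$ and $\nu=\sum_i\nu_i$. For a step function $z$ and a continuous function $f$, write $[z,f]=\int\langle z,df\rangle$, which is a finite sum of increments. Then
$$[z^\lambda,y]=\sum_iV_\lambda(y_i)+\lambda\nu(\lambda).$$
Integration by parts in $\lambda$ gives
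$$\int_0^\infty\lambda\nu(\lambda)\,d\lambda=\frac Y2,\qquad\int_0^\infty[z^\lambda,y]\,d\lambda=Y. \tag{12}$$
These quantities do not depend on the parametrization of time. Each $z_i^\lambda$ has total variation at most $2\nu_i(\lambda)$. So, in every parametrization,
$$\|z_i^\lambda\|_\infty\le1,\qquad\|\Delta_hz_i^\lambda\|_1\le2h\,\nu_i(\lambda). \tag{13}$$

**Step 2: a clock for one band.** Fix $a>0$ and consider $\lambda\in B_a=[a,e^La]$. Put $h_0=s_a$, $h_1=S_{e^La}$, and
$$I_a=\big[\delta\sqrt{h_0/m},\ 3\sqrt{h_1}\big].$$
The endpoints of $I_a$ are fixed multiples of $a$, and their ratio is at most $e^{L+\ell}$. Also $\ln(h_1/h_0)=2L+\ell\le3L$. Define
$$P_a=\int_{B_a}\lambda\nu(\lambda)\,d\lambda,\qquad Q_a=\int_{I_a}v(u)\,du,\qquad T_a=2\int_{\sqrt{h_0}}^{3\sqrt{h_1}}V_u(x)\,du .$$
Let the padded path start at time zero. For $\varepsilon>0$, use the clock
$$\omega(t)=\varepsilon t+2\int_{\sqrt{h_0}}^{3\sqrt{h_1}}V_u(x|_{[0,t]})\,du,$$
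where the restriction is not padded again. This function is strictly increasing. It is continuous because extending a path increases $V_u$ by at most the added length.

Let $s<t$ and $d=\|x(t)-x(s)\|$. Since $V_u(x|_{[0,t]})\ge V_u(x|_{[0,s]})+(d-u)_+$, we have
$$\omega(t)-\omega(s)\ge\big(\min\{d,3\sqrt{h_1}\}-\sqrt{h_0}\big)_+^2 .$$
Reparametrize $x$, $y$ and all $z^\lambda$ by $\omega$, and extend them by zero to $\mathbb R$. They are supported in $[0,T]$, where $T\to T_a$ as $\varepsilon\to0$. The last inequality gives
$$\|\Delta_{h'}y\|_\infty\le\|\Delta_{h'}x\|_\infty\le2\sqrt h\qquad\text{for }|h'|\le h,\quad h_0\le h\le h_1. \tag{14}$$
Each of these differences vanishes outside a set of measure at most $2T$.

**Step 3: the input estimate.** For $h\in[h_0,h_1]$, put $u_h=\delta\sqrt{h/m}$. Every $d\in[0,2\sqrt h]$ satisfies
$$d^2\le2\int_{u_h}^{2\sqrt h}(d-u)_+\,du+2u_hd .$$
Apply this with $d=\|\Delta_hx_j(t)\|$. Splitting $\mathbb R$ into progressions of spacing $h$ gives
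$$\int(\|\Delta_hx_j(t)\|-u)_+\,dt\le hV_u(x_j).$$
Moreover, $\sum_j\|\Delta_hx_j(t)\|\le2\sqrt{mh}$ by (14). Therefore
$$\|\Delta_hy\|_2^2\le\|\Delta_hx\|_2^2\le2h\int_{u_h}^{2\sqrt h}v(u)\,du+8\delta hT .$$
A given $u$ occurs in this integral only when $u^2/4\le h\le mu^2/\delta^2$. That range has logarithmic length at most $\ell$. Consequently,
$$\int_{h_0}^{h_1}\|\Delta_hy\|_2^2\,\frac{dh}{h^2}\le2\ell Q_a+24\,\delta LT. \tag{15}$$

**Step 4: removing the outer scales.** Let $M_h$ be convolution, applied twice, with the uniform density on $[-h/2,h/2]$. Its Fourier multiplier lies in $[0,1]$. For $h\in\{h_0,h_1\}$ and $p\in\{4,\infty\}$, (14) gives
$$\|y-M_hy\|_p\le2\sqrt h\,(2T)^{1/p},\qquad\|(M_hy)'\|_p\le\frac{\|\Delta_hy\|_p}{h}\le\frac{2(2T)^{1/p}}{\sqrt h}. \tag{16}$$
Put $f=M_{h_0}y-M_{h_1}y$, a compactly supported $C^1$ function. For every $h>0$,
$$\|\Delta_hf\|_2\le\|\Delta_hy\|_2,\qquad\|\Delta_hf\|_4\le C\sqrt h\,T^{1/4}. \tag{17}$$
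The first bound follows from Plancherel's theorem. For the second, combine (14) and (16) with
$$\|\Delta_hf\|_4\le\begin{cases}h\|f'\|_4,&h<h_0,\\ 2\|\Delta_hy\|_4,&h_0\le h\le h_1,\\ 2\|f\|_4,&h>h_1.\end{cases}$$

We have $y-f=(y-M_{h_0}y)+M_{h_1}y$ and $\|z^\lambda\|_1\le\sqrt m\,T$. Thus, for $\lambda\in B_a$, (16) gives
$$\big|[z^\lambda,y]-[z^\lambda,f]\big|\le4\nu(\lambda)\sqrt{h_0}+\frac{2\sqrt m\,T}{\sqrt{h_1}}\le C\delta\Big(\lambda\nu(\lambda)+\frac T\lambda\Big). \tag{18}$$

**Step 5: localizing each oscillation size.** Let $\mathcal H$ be the Hilbert transform, with Fourier multiplier $-\mathrm i\operatorname{sgn}\xi$. It is an isometry on $L^2$. By the theorems of M. Riesz and Marcinkiewicz–Zygmund, it is bounded on Euclidean-valued $L^{4/3}$, with a constant independent of the dimension (Grafakos, 2014, Chapter 5).

The identity $\int_0^\infty|e^{\mathrm i\xi h}-1|^2h^{-2}\,dh=\pi|\xi|$ and Plancherel's theorem give
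$$[z^\lambda,f]=\frac1\pi\int_0^\infty\big\langle\mathcal H\Delta_hz^\lambda,\Delta_hf\big\rangle_{L^2}\,\frac{dh}{h^2}. \tag{19}$$
Fubini's theorem applies because $z^\lambda,f'\in L^2$.

The Euclidean norm of a block vector is at most the $\ell_{4/3}$ norm of its block norms. Using this, (13), and the support of $z^\lambda$, we obtain
$$\|\Delta_hz^\lambda\|_{4/3}\le C\min\big\{(h\nu(\lambda))^{3/4},\ \sqrt m\,T^{3/4}\big\}.$$
By Hölder's inequality and (17), the part of (19) with $h<s_\lambda$ has absolute value at most
$$C\nu(\lambda)^{3/4}T^{1/4}s_\lambda^{1/4}=C\delta\,(\lambda\nu(\lambda))^{3/4}(T/\lambda)^{1/4}.$$
The part with $h>S_\lambda$ has absolute value at most $C\sqrt m\,T/\sqrt{S_\lambda}=C\delta T/\lambda$. Together with (18), this gives
$$[z^\lambda,y]\le\frac1\pi\int_{s_\lambda}^{S_\lambda}\big\langle\mathcal H\Delta_hz^\lambda,\Delta_hf\big\rangle_{L^2}\frac{dh}{h^2}+C\delta\Big(\lambda\nu(\lambda)+\frac T\lambda\Big). \tag{20}$$

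**Step 6: summing within the band.** Put
$$E_h=\{\lambda\in B_a:s_\lambda\le h\le S_\lambda\},\qquad Z_h=\int_{E_h}z^\lambda\,d\lambda .$$
Applying (13) block by block gives $\langle\Delta_hz^{\lambda'},\Delta_hz^\lambda\rangle_{L^2}\le4h\nu(\lambda)$. Integrate over pairs $\lambda'<\lambda$ in $E_h$ and double. The result is
$$\|\Delta_hZ_h\|_2^2\le8h\int_{E_h}\lambda\nu(\lambda)\,d\lambda,\qquad\text{so}\qquad\int_{h_0}^{h_1}\|\Delta_hZ_h\|_2^2\,\frac{dh}{h^2}\le8\ell P_a. \tag{21}$$
Integrate (20) over $B_a$. The main term becomes
$$\frac1\pi\int_{h_0}^{h_1}\big\langle\mathcal H\Delta_hZ_h,\Delta_hf\big\rangle_{L^2}\,\frac{dh}{h^2}.$$
Apply Cauchy–Schwarz with (15), (17) and (21), and then let $\varepsilon\to0$:
$$\int_{B_a}[z^\lambda,y]\,d\lambda\le\frac1\pi\sqrt{8\ell P_a}\,\sqrt{2\ell Q_a+24\,\delta LT_a}+C\delta\,(P_a+LT_a). \tag{22}$$
No term of (22) depends on the clock.

**Step 7: summing over bands.** Integrate (22) over $a>0$ against $da/(La)$. By (12), the left side integrates to $Y$, and $P_a$ integrates to $Y/2$. The integral of $Q_a$ is at most $(1+\ell/L)X/2$. By (11), the integral of $T_a$ is at most $(1+\ell/L)N(x)^2\le2X\ln m$.

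We have $\delta L\ln m=1$ and $\ell^2/L\le C$. A further use of Cauchy–Schwarz therefore gives
$$Y\le\frac2\pi(\ell+C)\sqrt{XY}+C\delta Y+CX .$$
If $Y\le X$, there is nothing to prove. Otherwise $X\le\sqrt{XY}$, and rearranging gives
$$\sqrt Y\le\Big(\frac2\pi\ln m+\frac{36}{\pi}\ln\ln m+C\Big)\sqrt X. \tag{23}$$
This proves Proposition 3(a). □

### A.3 THE ENERGY INEQUALITY FOR MATRICES WITH FEW ROWS

We reduce the number of input blocks by sampling, in the manner of Rudelson (1999). We use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). It states that if $S$ is a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $B$, then for every $\vartheta>0$,
$$\mathbb E\|S\|\le\frac{e^\vartheta-1}{\vartheta}\,\|\mathbb ES\|+\frac{B\ln n}{\vartheta}. \tag{24}$$

The case $A=0$ is trivial. By adding zero rows, assume that $n$ exceeds a large absolute constant. Let $A_j$ be the nonzero column blocks, and put $w_j=\|A_j\|_F^2/\|A\|_F^2$. Draw $K=\lceil n\ln^3n\rceil$ independent indices $j_1,\dots,j_K$ with law $w$. Define a matrix $A'$ and a sequence $x'$, each with $K$ input blocks, by
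$$A'_s=\frac{A_{j_s}}{\sqrt{Kw_{j_s}}},\qquad x'_s=\frac{x_{j_s}}{\sqrt{Kw_{j_s}}} .$$
Then $\mathbb E[A'x']=Ax$ and $\mathbb E\,\mathcal N(x')^2\le\mathcal N(x)^2$.

The matrix $A'A'^\top=\sum_sA'_sA_s'^\top$ has mean $AA^\top\preceq I$. Each summand has norm at most $\|A\|_F^2/K\le(\ln n)^{-3}$. Taking $\vartheta=1/\ln n$ in (24) gives $\mathbb E\|A'\|^2\le1+C/\ln n$.

The matrix $A'$ has at most $K$ input blocks and at most $K$ output blocks. By (E4), (23) and Cauchy–Schwarz,
$$\begin{aligned}\mathcal N(Ax)\le\mathbb E\,\mathcal N(A'x')&\le\Big(\frac2\pi\ln K+C\ln\ln K\Big)\sqrt{\mathbb E\|A'\|^2}\ \mathcal N(x)\\&\le\Big(\frac2\pi\ln n+C\ln\ln n\Big)\mathcal N(x).\end{aligned}$$
Choosing $C_0$ in (3) large enough for both this bound and (23) completes the proof of Proposition 3. □
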